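# Edge Resource Rental under Admission Limits: The Minimax Regret against a Mean-Demand Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge resource rental problem of Chen and Xu, a service provider rents servers under a budget and competes with an Oracle that knows the mean demand of every site. The means are α-Hölder functions of a D-dimensional context. A rented server admits only a limited number of tasks, so its utility also depends on the burstiness of the demand, which need not be smooth. We ask whether the Oracle can still be matched, and at what cost. With fixed delays it cannot: every policy has linear worst-case regret. With independent smooth jitter in the delays, however small, we determine the minimax regret up to logarithmic factors. For arbitrary contexts it is $T^{D/(2\alpha+D)}$ when $D\le2\alpha$ and $T^{1-\alpha/D}$ otherwise. For i.i.d. contexts with bounded densities it is $T^{D/(2\alpha+D)}$ when $D\le4\alpha$ and $T^{1-\alpha/(D-\alpha)}$ otherwise. One algorithm, Utility-Corrected Edge Rental (UCER), attains these rates. It keeps the usual knapsack solver and adjusts the solver's inputs along an estimated gradient of the collected utility.

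## I. Introduction

An Application Service Provider (ASP) on a shared edge platform must decide in each time slot where to rent and how much. Chen and Xu [1] model this as a contextual combinatorial bandit. They assume that the mean demand at each site varies smoothly with an observed context. Their benchmark is an Oracle that puts the true means into the rental problem.

The utility in [1] has an admission limit: tasks beyond the rented capacity earn nothing. This raises three difficulties. Firstly, a steady site and a bursty site with the same mean earn different amounts, so the Oracle need not be optimal. Secondly, two plans that nearly tie for the Oracle can differ greatly in true utility, so a tiny estimation error can be expensive. Thirdly, only the mean is smooth, so the ASP cannot in general learn the true utilities instead.

It is natural to ask how much these limits cost a learner who wants to earn what the Oracle earns. Our contributions are as follows.

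1) We show that with fixed delays every policy has linear worst-case regret. The sublinear bound in [1] therefore needs an additional hypothesis.

2) We design UCER for delays with independent smooth jitter. It uses a few calls to the knapsack solver per contract and per slot.

3) We prove matching upper and lower bounds on the exponent of $T$, for all $D\ge1$ and $\alpha\in(0,1]$:

| Setting | Exponent of the minimax regret |
|---|---|
| Fixed delays | $1$ |
| Jitter, limits never bind | $\frac{D}{2\alpha+D}$ |
| Jitter, arbitrary contexts | $\frac{D}{2\alpha+D}$ if $D\le2\alpha$, otherwise $1-\frac{\alpha}{D}$ |
| Jitter, i.i.d. contexts | $\frac{D}{2\alpha+D}$ if $D\le4\alpha$, otherwise $1-\frac{\alpha}{D-\alpha}$ |

Under jitter, admission limits thus leave the exponent unchanged exactly when $D\le2\alpha$, or $D\le4\alpha$ for i.i.d. contexts. For $D=2$ and $\alpha=1$, the values used in the experiments of [1], the rate is $\sqrt T$. The bound stated there has order $T^{4/5}\log T$.

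Section II reviews related work and Section III gives the model. Section IV presents the impossibility result, the algorithm and its analysis. Section V treats i.i.d. contexts, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Bandit learning for edge service placement was studied in [2], and [1] added the choice of rental size. For Hölder contextual bandits, the optimal exponent is $(\alpha+D)/(2\alpha+D)$ in general and $D/(2\alpha+D)$ under a margin condition of exponent one [3], [4]. Adaptive partitions for combinatorial actions appear in [5]. The analyses in [3]–[5] rely on the means determining the expected reward. The second row of our table is the counterpart of the margin result, and its lower bound is the standard one. Rewards that depend on whole distributions are treated in [6] by learning those distributions, which is not possible here.

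One can instead regard the Oracle as a member of a policy class with metric entropy $\varepsilon^{-D/\alpha}$. For such classes, Foster and Krishnamurthy [7] obtain, nonconstructively, a margin regret bound with exponent
$$\max\Big\{\frac{2\alpha+D}{4\alpha+D},\ \frac{D}{\alpha+D}\Big\}.$$
For i.i.d. data, [8] reaches exponent $1/2$ when $D<2\alpha$. Our exponents are strictly smaller than these, because we use the structure of the rental problem.

The exponents in the third row are those of online regression with square loss and full feedback [9]. The last exponent in the fourth row corresponds to a lower bound for misspecified regression in [10]. Here they arise for a nonconvex objective with partial feedback, and we attain all of them.

Several tools are borrowed. Smoothed analysis of discrete optimization is developed in [11], and [12] uses it to make online algorithm selection possible. Training forecasts on the downstream objective is the idea of [13], and differentiating a randomly perturbed optimizer is that of [14]. Our updates combine multiscale gradient steps [15]–[17] with the online Newton step [18]. Using more cells than samples, with a threshold at $D=4\alpha$, is familiar from functional estimation [19].

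## III. System Model

### A. Resource Rental

There are $N$ sites and $K$ contracts. Contract $i$ is a positive rental level at site $n(i)$. It has a price and an admission limit $\ell_i$. A *plan* is a set of contracts with at most one contract per site and total price at most the budget. We discard unaffordable contracts and sites without contracts.

In slot $t$ the ASP observes a context $x_n^t\in[0,1]^D$ for each site and a *gain* $\Delta_i^t\in[0,1]$ for each contract. The gain is the delay saved per admitted task. The ASP then chooses a plan $S^t$ and observes the demands $\lambda_n^t\in[0,1]$ at the rented sites. Until Section V the contexts are arbitrary and may depend on the past.

### B. Demand and ASP Utility

Given the past and the current contexts, gains and plan, the law of $\lambda_n^t$ depends only on $n$ and $x_n^t$. Its mean is $\mu_n(x_n^t)$. As in [1], the utility is
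$$U^t(S;\lambda)=\sum_{i\in S}\min\{\lambda_{n(i)},\ell_i\}\,\Delta_i^t .$$

**Assumption 1 (Hölder means).** For known $L>0$ and $\alpha\in(0,1]$, we have $|\mu_n(x)-\mu_n(x')|\le L\|x-x'\|^\alpha$. All means and limits lie in $[\nu,1]$ for a known $\nu>0$.

Nothing else is assumed about the demand laws. We write
$$y_i(x)=\min\{\mu_{n(i)}(x),\ell_i\},\qquad y_i^t=y_i(x^t_{n(i)}),\qquad z_i^t=\mathbb E_t\min\{\lambda^t_{n(i)},\ell_i\},$$
where $\mathbb E_t$ conditions on the past and the current contexts. Thus $y_i^t$ is the load predicted from the mean, and $z_i^t\le y_i^t$ is the load actually admitted on average.

## IV. Edge Resource Rental against the Mean-Demand Oracle

### A. Oracle Solution and Regret

For a forecast $\theta\in(0,\infty)^K$, let $S(\theta,\Delta)$ be a plan maximizing $\sum_{i\in S}\theta_i\Delta_i$. This is the knapsack problem of [1]. The Oracle plays $S^{*t}=S(y^t,\Delta^t)$, and the regret is
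$$\mathbb E[R(T)]=\mathbb E\sum_{t=1}^T\big(U^t(S^{*t};\lambda^t)-U^t(S^t;\lambda^t)\big).$$
Both definitions are those of [1].

Our lower bounds use the *two-site system*. Each site has one contract with limit $1/2$, the budget pays for one contract, both sites see the same context, and $\nu=1/8$.

**Theorem 1 (Fixed delays).** In the two-site system, let all gains equal one and let the contexts be i.i.d. uniform. For every $T$ and every policy, some demand laws satisfying Assumption 1 give $\mathbb E[R(T)]\ge T/20$.

*Proof.* See Appendix A. ∎

The proof of [1, Theorem 2] replaces $\mathbb E\,U^t(S;\lambda^t)$ by $U^t(S;\mu^t)$, in its Lemma 4. That step is valid when the limits never bind. Theorem 1 shows that without some such hypothesis no algorithm has a sublinear guarantee. We keep the limits and let the delays fluctuate.

**Assumption 2 (Jitter).** The gains $\Delta_i^t$ are independent of each other, of the past and of the current contexts. They have known densities $\varphi_i\in C^2(\mathbb R)$ that vanish outside $[0,1]$. For some $C_0$ and $m\ge1$,
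$$|\varphi_i'(\xi)|+|\varphi_i''(\xi)|\le C_0(\log u)^m\big(\varphi_i(\xi)+1/u\big)\quad\text{for all }\xi\text{ and all }u\ge2. \tag{1}$$

The standard bump density, rescaled to any subinterval of $[0,1]$, satisfies (1) with $m=4$. Indeed, it is proportional to $e^{-s}$ with $s=1/(1-\xi^2)$, and its first two derivatives are $O(s^4e^{-s})$. Splitting at $s=2\log u$ gives (1). The jitter can therefore be arbitrarily narrow, and it need not cause every site to be rented.

From now on both assumptions hold. The notation $\tilde O$ hides powers of $\log T$ and constants depending on $N,K,D,\alpha,L,\nu$ and the densities. These constants do not depend on the demand laws. We may take $T$ large, since $R(T)\le NT$.

### B. Utility-Corrected Edge Rental Algorithm

The expected utility of using forecast $\theta$ in slot $t$ is
$$V^t(\theta)=\mathbb E_\Delta\sum_{i\in S(\theta,\Delta)}z_i^t\Delta_i .$$
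The Oracle earns $V^t(y^t)$. When limits bind, $\nabla V^t(y^t)$ can be nonzero, so estimation errors have a first-order cost. But a nonzero gradient also gives a direction in which the Oracle can be improved. UCER moves in that direction to pay for its errors.

*Gradient estimate.* Suppose that $S^t=S(\theta,\Delta^t)$ is played. For each contract $i$, compute
$$\tau_i=\frac1{\theta_i}\Big(\max_{S\not\ni i}\sum_{l\in S}\theta_l\Delta_l^t-\max_{S\ni i}\sum_{l\in S\setminus\{i\}}\theta_l\Delta^t_l\Big).$$
This threshold does not depend on $\Delta_i^t$, and almost surely $i\in S^t$ exactly when $\Delta_i^t>\tau_i$. Let $F_i$ be the distribution function of $\varphi_i$. Let $\tilde U_i$ be the collected utility, recomputed with $\tau_i$ in place of $\Delta_i^t$. Set
$$g_i^t=\frac{\tau_i\varphi_i(\tau_i)}{\theta_i}\,\tilde U_i\left(\frac{\mathbf 1\{i\in S^t\}}{1-F_i(\tau_i)}-\frac{\mathbf 1\{i\notin S^t\}}{F_i(\tau_i)}\right), \tag{2}$$
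with $g_i^t=0$ if $\varphi_i(\tau_i)=0$. Only observed demands enter (2).

*Partitions and parameters.* Let $\mathcal P_j$ be the dyadic partition of $[0,1]^D$ into $2^{jD}$ cubes. On each cube, $\mu_n$ and $y_i$ vary by at most $\varepsilon_j=LD^{\alpha/2}2^{-j\alpha}$. Put
$$j_0=\Big\lceil\frac{\log_2T}{2\alpha+D}\Big\rceil,\qquad M=2^{j_0D},\qquad \varepsilon=\varepsilon_{j_0},$$
so that $M\asymp T\varepsilon^2\asymp T^{D/(2\alpha+D)}$. Also put
$$\Lambda=(\log T)^{2m+1},\qquad r=\frac1{3K\Lambda},\qquad n_0=\lceil4r^{-2}\log T\rceil,\qquad \kappa=122K^2\Lambda^2 .$$
We write $\Pi_I$ for projection onto an interval $I$. When contract $i$ and slot $t$ are understood, $p_j$ is the cube of $\mathcal P_j$ containing $x^t_{n(i)}$.

**Algorithm 1 (UCER).** The inputs are a depth $J\ge j_0$, and steps $\eta_j$ and radii $\rho_j\in(0,\infty]$ for $j_0<j\le J$. All coefficients $\omega_i(p)$ start at zero. In each slot do one of the following.

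1. *Exploration.* If some site has fewer than $n_0$ samples in its current cube $p\in\mathcal P_{j_0}$, rent one contract at one such site and record its demand. Set $g^t=0$. When the count reaches $n_0$, let $\hat\mu$ be the sample mean. For each contract $i$ of that site, set
$$a_i(p)=\Pi_{[\nu,\ell_i]}\hat\mu,\qquad I_i(p)=[a_i(p)-r,\,a_i(p)+r]\cap[\nu,\ell_i],\qquad H_i(p)=1.$$
The interval $I_i(p)$ is never changed again.

2. *Exploitation.* Otherwise form
$$b_i^t=\sum_{j=j_0+1}^J\omega_i(p_j),\qquad \theta_i^t=a_i(p_{j_0})+\Pi_{[-r,r]}b_i^t . \tag{3}$$
Play $S(\theta^t,\Delta^t)$ and compute (2). For each $i$, with $a_i,H_i,I_i$ taken at $p_{j_0}$, update in order:
$$G_i=g_i^t+\kappa\,\mathbf 1\{i\in S^t\}(\lambda^t_{n(i)}-a_i),$$
$$H_i\leftarrow H_i+\frac{G_i^2}{2\kappa^2},\qquad a_i\leftarrow\Pi_{I_i}\Big(a_i+\frac{G_i}{H_i}\Big),$$
$$\omega_i(p_j)\leftarrow\Pi_{[-\rho_j,\rho_j]}\big(\omega_i(p_j)+\eta_jg_i^t\big)\qquad(j_0<j\le J).$$

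The base forecast $a_i$ responds to both demand and utility. The correction $b_i^t$ responds only to utility.

### C. Performance Analysis

We first bound the cost of exploration.

**Lemma 1 (Exploration).** There are $\tilde O(M)$ exploration slots. With probability $1-O(1/T)$, every interval $I_i(p)$ that is created contains $y_i(x)$ for all $x\in p$.

*Proof.* Each exploration slot increases one of $NM$ counters, and each counter stops at $n_0$. By the Azuma–Hoeffding inequality, a given $\hat\mu$ differs from the average of its samples' conditional means by more than $r/2$ with probability at most $2e^{-n_0r^2/2}\le2T^{-2}$. Otherwise $|\hat\mu-\mu_n(x)|\le r/2+\varepsilon\le r$ on $p$. Since $y_i=\Pi_{[\nu,\ell_i]}\mu_{n(i)}$ and projection is nonexpansive, $I_i(p)$ then contains $y_i(x)$. A union bound over the $NM=O(T)$ pairs finishes the proof. ∎

In the analysis we replace any failed interval, when it is created, by the one built from the true mean at the center of its cube, and initialize $a_i(p)$ accordingly. This changes the expected regret by $O(1)$. Hence we may assume that all intervals are valid.

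The next lemma handles partial feedback. A contract that is rarely rented is learned slowly, but it also contributes little curvature and little gradient noise. Define
$$q_i(\theta)=\Pr\{i\in S(\theta,\Delta)\},\qquad \bar q_i=q_i+1/T.$$

**Lemma 2 (Sensitivity).** For all $\theta\in[\nu/2,2]^K$ and all contracts $i,k$:

(i) $|\partial_k\bar q_i|\le\Lambda\bar q_i$.

(ii) $|\partial_i\partial_kV^t|\le\Lambda\min\{\bar q_i,\bar q_k\}$.

(iii) If forecast $\theta$ is used, then $\mathbb E_tg_i^t=\partial_iV^t(\theta)$ and $\mathbb E_t(g_i^t)^2\le\Lambda\bar q_i(\theta)$.

In particular, $\mathbb E_t(g_i^t)^2\le2\Lambda$ and $|\partial_iV^t|\le\sqrt{2\Lambda}$.

*Proof.* See Appendix B. ∎

We now give a bound that holds for any steps and radii. Define $b^t$ by (3) in every slot, and put
$$\bar g^t=\mathbb E_tg^t,\qquad \gamma^t=\nabla V^t(y^t),\qquad Q=\mathbb E\sum_t\|\bar g^t-\gamma^t\|^2 .$$
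Let $b_i^{*t}$ be $y_i^t$ minus the value of $y_i$ at the center of $p_{j_0}$. Then $|b_i^{*t}|\le\varepsilon$.

**Theorem 2.** For any inputs, UCER satisfies
$$\mathbb E[R(T)]+Q\le\mathbb E\sum_{t=1}^T\Big(\langle\bar g^t,b^{*t}-b^t\rangle+\Lambda^3\|b^t\|^2\Big)+\tilde O(M). \tag{4}$$

*Proof.* See Appendix C. ∎

The demand laws now enter through a linear term that separates over contracts. It remains to tune the corrections.

### D. Parameter Design for Arbitrary Contexts

For $p\in\mathcal P_j$, let $\omega_i^*(p)$ be the value of $y_i$ at the center of $p$ minus its value at the center of the parent cube. Assumption 1 and telescoping give
$$|\omega_i^*(p)|\le\varepsilon_j,\qquad\Big|b_i^{*t}-\sum_{j=j_0+1}^J\omega_i^*(p_j)\Big|\le\varepsilon_J . \tag{5}$$

**Theorem 3 (Regret upper bound).** Let $J=\lceil D^{-1}\log_2T\rceil$, $\eta_j=\varepsilon_j\sqrt{2^{jD}/T}$ and $\rho_j=\varepsilon_j$. Then
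$$\mathbb E[R(T)]\le\tilde O\big(T^{D/(2\alpha+D)}+T^{1-\alpha/D}\big).$$
If the limits never bind, the same algorithm has regret at most $\tilde O(T^{D/(2\alpha+D)})$.

*Proof.* We have $|b_i^t|\le\sum_{j>j_0}\varepsilon_j=O(\varepsilon)$, so the quadratic terms in (4) total $\tilde O(M)$.

Fix $i$ and $j$. An update from $\omega$ to $\omega'$ in the current cube satisfies
$$g_i^t(\omega^*-\omega)\le\frac{(\omega^*-\omega)^2-(\omega^*-\omega')^2}{2\eta_j}+\frac{\eta_j}2(g_i^t)^2 .$$
Sum over slots, telescope within each cube and take expectations. The contribution of $(i,j)$ to the linear term in (4) is at most
$$\frac{2^{jD}\varepsilon_j^2}{2\eta_j}+\eta_j\Lambda T=\tilde O\big(\sqrt T\,2^{j(D/2-\alpha)}\big).$$
This expression is monotone in $j$. It is $\tilde O(M)$ at $j_0$ and $\tilde O(T^{1-\alpha/D})$ at $J$. The remainder in (5) contributes $\tilde O(T\varepsilon_J)=\tilde O(T^{1-\alpha/D})$. Summing over the $O(\log T)$ pairs $(i,j)$ proves the first claim.

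If the limits never bind, then $z^t=y^t$. So $y^t$ maximizes $V^t$ and $\gamma^t=0$. The linear term in (4) is then at most $Q+O(T\varepsilon^2)$, and $Q$ cancels. ∎

**Theorem 4 (Regret lower bound).** In the two-site system, let both gains have the same density, satisfying Assumption 2. Every policy has worst-case regret
$$\Omega\big(T^{D/(2\alpha+D)}+T^{1-\alpha/D}\big).$$
The first term is necessary even for i.i.d. uniform contexts, and even if the limits are raised to one.

*Proof.* See Appendix A. ∎

The proof also shows that every policy, on some instance, disagrees with the Oracle in $\Omega(T^{(\alpha+D)/(2\alpha+D)})$ slots. This is polynomially more than the bound in Theorem 3. The optimal regret therefore cannot be obtained by bounding the number of disagreements.

### E. Complexity and Scalability

An exploitation slot needs at most $2K+1$ knapsack solutions and $O(K\log T)$ scalar updates. With integer prices and budget $B$, dynamic programming solves each knapsack in $O(KB)$ steps. Only visited cubes need storage. The algorithm never partitions the joint context space of the $N$ sites and never estimates a demand distribution.

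## V. Extension: Stochastic Contexts

Suppose now that the vectors $(x_1^t,\dots,x_N^t)$ are drawn from one unknown law, independently of the past. Assume that each site's context has a density bounded by a constant $\bar p$. Contexts of different sites may be dependent or identical. Hidden constants may now depend on $\bar p$.

An arbitrary context sequence can visit $T$ cubes once each. Random contexts sometimes revisit a cube, even when there are many more than $T$ cubes. Each revisit gives the ASP a chance to outperform the Oracle. To use these chances, UCER takes larger steps on finer cubes and does not project the coefficients.

**Theorem 5 (Stochastic contexts).** Let
$$\beta=\begin{cases}D/(2\alpha+D),&D\le4\alpha,\\ 1-\alpha/(D-\alpha),&D>4\alpha.\end{cases}$$

(a) Run UCER with $\rho_j=\infty$ and
$$J=\Big\lceil\frac{\log_2T}{\max\{D-\alpha,\alpha\}}\Big\rceil,\qquad\eta_j=\frac{\zeta_j2^{jD}}T,\qquad\zeta_j=\Lambda^{-4}\big(T2^{-j(2\alpha+D)}\big)^{1/3}.$$
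Then $\mathbb E[R(T)]\le\tilde O(T^\beta)$.

(b) In the setting of Theorem 4 with i.i.d. uniform contexts, every policy has worst-case regret $\Omega(T^\beta)$.

*Proof.* See Appendix D for (a) and Appendix A for (b). ∎

## VI. Conclusion

We determined what admission limits cost an ASP that competes with the mean-demand Oracle. With fixed delays they make the regret linear. With smooth jitter they leave the exponent unchanged up to a critical dimension, which is $2\alpha$ for arbitrary contexts and $4\alpha$ for i.i.d. contexts. Above those dimensions we found the exact exponents.

Our results are theoretical, and they are sharp only in their dependence on $T$, up to logarithmic factors. We have not optimized the constants, which grow with the number of contracts and as the jitter narrows. We also assumed that the jitter densities and the Hölder parameters are known.

## References

[1] L. Chen and J. Xu, "Budget-constrained edge service provisioning with demand estimation via bandit learning," arXiv:1903.09080, 2019.

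[2] L. Chen, J. Xu, S. Ren, and P. Zhou, "Spatio-temporal edge service placement: A bandit learning approach," *IEEE Trans. Wireless Commun.*, 2018.

[3] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," *COLT*, 2010.

[4] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Ann. Statist.*, 2013.

[5] A. Nika, S. Elahi, and C. Tekin, "Contextual combinatorial volatile multi-armed bandit with adaptive discretization," *AISTATS*, 2020.

[6] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," *NeurIPS*, 2016.

[7] D. J. Foster and A. Krishnamurthy, "Contextual bandits with surrogate losses: Margin bounds and efficient algorithms," *NeurIPS*, 2018.

[8] A. F. Bibaut, A. Chambaz, and M. J. van der Laan, "Generalized policy elimination: An efficient algorithm for nonparametric contextual bandits," arXiv:2003.02873, 2020.

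[9] A. Rakhlin and K. Sridharan, "Online nonparametric regression," *COLT*, 2014.

[10] A. Rakhlin, K. Sridharan, and A. B. Tsybakov, "Empirical entropy, minimax regret and minimax risk," *Bernoulli*, 2017.

[11] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, 2006.

[12] R. Gupta and T. Roughgarden, "A PAC approach to application-specific algorithm selection," *SIAM J. Comput.*, 2017.

[13] P. Donti, B. Amos, and J. Z. Kolter, "Task-based end-to-end model learning in stochastic optimization," *NeurIPS*, 2017.

[14] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach, "Learning with differentiable perturbed optimizers," *NeurIPS*, 2020.

[15] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[16] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," *COLT*, 2015.

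[17] P. Liautaud, P. Gaillard, and O. Wintenberger, "Minimax-optimal and locally-adaptive online nonparametric regression," *ALT*, 2025.

[18] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

[19] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2008.

## Appendix A. Proofs of Theorems 1, 4 and 5(b)

**Construction.** Split $[0,1]^D$ into cubes of side $h$, where $1/h$ is an integer. In each cube choose a *favored* site, independently and uniformly. Let $\psi(x)\in[0,1]$ be $2/h$ times the distance from $x$ to the boundary of its cube. Put
$$\delta(x)=c_0h^\alpha\psi(x),\qquad c_0=\min\{L/2,1/9\}.$$
The favored site has mean $\mu_+=1/4+\delta$, and the other has mean $\mu_-=1/4-\delta$.

With any choice of signs on the cubes, $\pm\psi$ is $(2/h)$-Lipschitz and bounded by one. Its increments are therefore at most $2(\|x-x'\|/h)^\alpha$, so Assumption 1 holds. It suffices to bound the regret averaged over the favored sites.

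Under Assumption 2, the common density is bounded below on an interval whose left endpoint is some $u_0>0$. Hence two independent gains satisfy
$$\Pr\{u_0\le\Delta<\Delta'<(1+\delta)\Delta\}\ge c\,\delta\qquad(0\le\delta\le1/9) \tag{6}$$
for a constant $c>0$.

**Steady against bursty demand.** Give the favored site the constant demand $\mu_+$, and give the other site Bernoulli demand. Their admitted means are $\mu_+$ and $\mu_-/2$.

Call a slot *fresh* if its cube has not appeared before. In a fresh slot, the favored site is independent of everything the policy has seen. Given the gains, the policy earns in expectation at most
$$\tfrac12\big(\mu_++\tfrac12\mu_-\big)\max\{\Delta_1,\Delta_2\}. \tag{7}$$
Any other slot has regret at least $-1$. With i.i.d. uniform contexts, the expected number of such slots is at most $T^2h^D/2$.

For Theorem 1, the gains equal one and $\delta>0$ almost surely. The Oracle earns $\mu_+$, which exceeds (7) by at least $1/16$. Thus $\mathbb E[R(T)]\ge T/16-T^2h^D$. A small enough $h$ proves the theorem.

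Now assume jitter, and let $\Delta_\pm$ be the gains of the favored and the other site. Averaged over the favored site, the rule "rent the larger gain" earns exactly (7). The Oracle departs from this rule precisely when
$$\Delta_+<\Delta_-<(\mu_+/\mu_-)\Delta_+ .$$
In that case it earns more than the rule, by
$$\mu_+\Delta_+-\tfrac12\mu_-\Delta_-\ge\tfrac12\mu_+\Delta_+\ge\Delta_+/8 .$$
Since $\mu_+/\mu_-\ge1+\delta$, inequality (6) shows that a fresh slot has expected regret $\Omega(\delta(x^t))$.

For arbitrary contexts, take $1/h=\lceil T^{1/D}\rceil$ and present the centers of $T$ distinct cubes. The regret is $\Omega(Th^\alpha)=\Omega(T^{1-\alpha/D})$.

For i.i.d. uniform contexts, $\mathbb E\psi$ is a positive constant independent of $h$. Thus, for some $c'>0$,
$$\mathbb E[R(T)]\ge c'Th^\alpha-T^2h^D .$$
When $D>4\alpha$, take $1/h=\lceil(2T/c')^{1/(D-\alpha)}\rceil$. The regret is $\Omega(T^{1-\alpha/(D-\alpha)})$.

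**Two Bernoulli demands.** Now make both demands Bernoulli, with a common limit $\ell\in\{1/2,1\}$. The admitted means are $\ell\mu_\pm$. The Oracle is then optimal, and no choice has negative expected regret. Use i.i.d. uniform contexts and $1/h=\lceil T^{1/(2\alpha+D)}\rceil$.

Switching the favored site in one cube changes a Bernoulli mean in $[1/8,3/8]$ by at most $2c_0h^\alpha$. By the chain rule, the laws of the two histories have Kullback–Leibler divergence at most
$$37c_0^2h^{2\alpha}\cdot Th^D<1/2.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Thus, for any current context and gains, the policy fails to rent the favored site with average probability at least $1/4$.

On the event in (6) for $(\Delta_1,\Delta_2)$, the Oracle rents the favored site. Any other choice loses at least
$$\ell\big(\mu_+-(1+\delta)\mu_-\big)u_0\ge\delta u_0/2 .$$
So the regret is $\Omega(T\,\mathbb E\delta^2)=\Omega(T^{D/(2\alpha+D)})$. The expected number of disagreements is $\Omega(T\,\mathbb E\delta)=\Omega(T^{(\alpha+D)/(2\alpha+D)})$. This completes all three proofs. ∎

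**Remark.** Independence between contracts at the same site cannot be dropped from Assumption 2. Let the budget be 3, and let $\Delta_n\in[1/2,3/4]$ have any law. Give each of two sites a small contract (price 1, limit $1/2$, gain $\Delta_n$) and a large one (price 2, limit 1, gain $\Delta_n+1/8$). Make the favored site Bernoulli and the other constant. The Oracle rents the large contract at the favored site and the small one at the other, which is optimal. In a fresh slot any policy misses that large contract with probability at least $1/2$, and then loses at least $1/16$. The regret is again linear.

## Appendix B. Proof of Lemma 2

We drop the index $t$. The vector $(\theta_i\Delta_i)_i$ has density
$$f(v,\theta)=\prod_i\theta_i^{-1}\varphi_i(v_i/\theta_i),$$
supported in $[0,2]^K$. Put $f_l=(v_l/\theta_l)f$. Let $A_l(v)$ indicate that contract $l$ belongs to the best plan for the values $v$. This plan is unique for almost every $v$. Then
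$$q_i=\int A_if\,dv,\qquad V=\sum_lz_l\int A_lf_l\,dv .$$

A first or second derivative in $\theta$ affects at most two factors of $f$ or $f_l$. The densities are bounded, so (1) with $u=T$ bounds each such derivative in absolute value by
$$C(\log T)^{2m}(f+1/T). \tag{8}$$
Integrating against $A_i$ over $[0,2]^K$ gives (i), because the extra factor $\log T$ in $\Lambda$ absorbs constants.

For (ii), define $A_l^-$ and $V^-$ in the same way from the best plan that excludes $i$. The function $V^-$ does not depend on $\theta_i$. Also $|A_l-A_l^-|\le A_i$, since the two plans agree when $i$ is not chosen. Hence
$$|\partial_i\partial_kV|=|\partial_i\partial_k(V-V^-)|\le\sum_l\int A_i\,|\partial_i\partial_kf_l|\,dv\le\Lambda\bar q_i$$
by (8). Exchanging $i$ and $k$ gives (ii).

For (iii), condition on all gains except $\Delta_i$. The best plans with and without $i$ are then fixed, and neither depends on $\theta_i$. Let $u^+$ and $u^-$ be their expected utilities from contracts other than $i$. The conditional expected utility is
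$$\int_{\tau_i}^\infty(z_i\xi+u^+)\varphi_i(\xi)\,d\xi+F_i(\tau_i)u^- .$$
Since $\partial\tau_i/\partial\theta_i=-\tau_i/\theta_i$, its derivative in $\theta_i$ is
$$\frac{\tau_i\varphi_i(\tau_i)}{\theta_i}\,(z_i\tau_i+u^+-u^-).$$
This is the conditional mean of (2). It is bounded, so we may differentiate under the expectation. Thus $\mathbb E g_i=\partial_iV$.

Let $\pi=\min\{F_i(\tau_i),1-F_i(\tau_i)\}$. If $\pi=0$, then $\varphi_i(\tau_i)=0$ and $g_i=0$. Otherwise integrate (1), with $u=1/\pi$, over whichever of $[0,\tau_i]$ and $[\tau_i,1]$ has mass $\pi$. Since $\varphi_i(0)=\varphi_i(1)=0$, this gives
$$\varphi_i(\tau_i)\le2C_0\,\pi\log^m(1/\pi).$$
As $0\le\tilde U_i\le N$, the conditional second moment of $g_i$ is at most
$$C\varphi_i(\tau_i)^2/\pi\le C'\pi\log^{2m}(1/\pi)\le C''(\log T)^{2m}(\pi+1/T).$$
The last step follows by treating $\pi\ge T^{-2}$ and $\pi<T^{-2}$ separately. Finally, $\mathbb E\pi\le\mathbb E[1-F_i(\tau_i)]=q_i$. ∎

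## Appendix C. Proof of Theorem 2

An exploration slot contributes at most $N+2K\Lambda$ to the left side of (4), and a nonnegative amount to the sum on the right. By Lemma 1, these slots are covered by the term $\tilde O(M)$.

**Local expansion.** Fix an exploitation slot and drop the index $t$. Its conditional expected regret is $V(y)-V(\theta)$, and $\bar g=\nabla V(\theta)$. Put $e=y-\theta$ and $\bar q_i=\bar q_i(\theta)$.

Both $y_i$ and $a_i$ lie in $I_i$, so $|e_i|\le3r$ and $\|e\|_1\le1/\Lambda$. The segment from $\theta$ to $y$ lies in $[\nu/2,2]^K$. By Lemma 2(i), $\bar q_i(\cdot)\le3\bar q_i$ on this segment. Lemma 2(ii), Taylor's theorem and Cauchy–Schwarz then give
$$V(y)-V(\theta)\le\langle\bar g,e\rangle+\tfrac32K\Lambda\sum_i\bar q_ie_i^2,$$
$$\|\bar g-\gamma\|^2\le18K^2\Lambda^2\sum_i\bar q_ie_i^2 .$$

Let $a_i^*\in I_i$ be the value of $y_i$ at the center of $p_{j_0}$, and let $d_i=a_i^*-a_i$. Then $e_i=d_i+b_i^*-\Pi_{[-r,r]}b_i$. Moreover,
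$$e_i^2\le3(d_i^2+\varepsilon^2+b_i^2),\qquad|b_i-\Pi_{[-r,r]}b_i|\le b_i^2/r .$$
Set $\Gamma=60K^2\Lambda^2$. For large $T$ we have $2\Gamma+\sqrt{2\Lambda}/r\le\Lambda^3$, and therefore
$$V(y)-V(\theta)+\|\bar g-\gamma\|^2\le\sum_i\big(\bar g_id_i+\Gamma\bar q_id_i^2\big)+\langle\bar g,b^*-b\rangle+\Lambda^3\|b\|^2+\tilde O(\varepsilon^2). \tag{9}$$

**Demand feedback.** Let $\mu$ be the mean of site $n(i)$ at its current context, and let $\mu^*$ be its mean at the center of $p_{j_0}$. Since $a_i^*=\min\{\mu^*,\ell_i\}$ and $a_i\le\ell_i$, we have $(\mu^*-a_i)d_i\ge d_i^2$. Using $|\mu-\mu^*|\le\varepsilon$, we get
$$(\mu-a_i)d_i\ge\tfrac12(d_i^2-\varepsilon^2).$$
Now $\mathbb E_tG_i=\bar g_i+\kappa q_i(\mu-a_i)$, $\kappa/2\ge\Gamma+1$ and $|d_i|\le1$. It follows that
$$\bar g_id_i+\Gamma\bar q_id_i^2\le\mathbb E_t[G_i]\,d_i-\bar q_id_i^2+\tfrac\kappa2\big(\varepsilon^2+1/T\big). \tag{10}$$
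Lemma 2(iii) also gives
$$\mathbb E_tG_i^2\le2\Lambda\bar q_i+2\kappa^2q_i\le4\kappa^2\bar q_i . \tag{11}$$

**Summation.** Fix a contract and a cube of $\mathcal P_{j_0}$, and index their updates by $s$. Let $H_s$ be the value of $H$ after update $s$, with $H_0=1$. Projection is nonexpansive, so
$$G_sd_s\le\frac{H_s}2(d_s^2-d_{s+1}^2)+\frac{G_s^2}{2H_s}.$$
Sum over $s$ and use $H_s-H_{s-1}=G_s^2/(2\kappa^2)$. This gives
$$\sum_s\Big(G_sd_s-\frac{G_s^2d_s^2}{4\kappa^2}\Big)\le\frac12+\kappa^2\log H_{\rm final}.$$
By (11), $\mathbb EH_{\rm final}\le1+4T$. Whether a slot updates this pair, and the value of $d$ in that slot, are determined by the past and the current contexts. Taking expectations, with (11) and Jensen's inequality, therefore yields
$$\mathbb E\sum_s\big(G_sd_s-\bar q_sd_s^2\big)\le\tfrac12+\kappa^2\log(1+4T).$$
There are $KM$ pairs, and $T\varepsilon^2=O(M)$. Summing (9) and (10) proves (4). ∎

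## Appendix D. Proof of Theorem 5(a)

**Reduction to one level.** We have
$$\langle\bar g^t-\gamma^t,b^{*t}-b^t\rangle\le\tfrac12\|\bar g^t-\gamma^t\|^2+\|b^{*t}\|^2+\|b^t\|^2$$
and $(b_i^t)^2\le J\sum_j\omega_i(p_j)^2$. Combining these with (4) and (5) gives
$$\mathbb E[R(T)]+\tfrac12Q\le\sum_{i,j}\big(\mathcal L_{ij}+2J\Lambda^3\mathcal Q_{ij}\big)+\tilde O(M+T\varepsilon_J), \tag{12}$$
where
$$\mathcal L_{ij}=\mathbb E\sum_t\gamma_i^t\big(\omega_i^*(p_j)-\omega_i^t(p_j)\big),\qquad\mathcal Q_{ij}=\mathbb E\sum_t\omega_i^t(p_j)^2 .$$
Here $\omega_i^t$ denotes the coefficients at the start of slot $t$.

**Decomposition of the coefficients.** Fix $i$ and $j$. Write $\eta=\eta_j$ and $\zeta=\zeta_j$, and note that $\zeta\le\Lambda^{-4}$. View $\omega^t$ and $\omega^*$ as vectors indexed by $\mathcal P_j$. Let $\chi^t$ be the indicator vector of the current cube. Each cube has probability at most $\pi=\bar p\,2^{-jD}$, and $\eta\pi T=\bar p\zeta$.

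Let $\mathcal H_t$ be the history before the contexts of slot $t$ are drawn. The gradient $\gamma^t$ is a fixed function of those contexts. Hence $w=\mathbb E[\gamma_i^t\chi^t\mid\mathcal H_t]$ is a deterministic vector that does not depend on $t$. We can write
$$\omega^t=\eta\sum_{s<t}g_i^s\chi^s=\eta\big((t-1)w+Y^t+Z^t\big),$$
where
$$Y^t=\sum_{s<t}\mathbb E\big[(\bar g_i^s-\gamma_i^s)\chi^s\mid\mathcal H_s\big]$$
and $Z^t$ is a mean-zero martingale. Lemma 2 gives $\mathbb E\|Z^t\|^2\le2\Lambda T$.

For any square-integrable variable $W$, Cauchy–Schwarz in each cube gives
$$\|\mathbb E[W\chi^s\mid\mathcal H_s]\|^2\le\pi\,\mathbb E[W^2\mid\mathcal H_s].$$
Cauchy–Schwarz over $s$ then gives $\mathbb E\|Y^t\|^2\le T\pi Q$.

**The linear term.** Put $X=\eta T^2\|w\|^2$. By (5), $\|\omega^*\|^2/\eta\le T\varepsilon_j^2/\zeta$. Using $\sum_t(t-1)\ge T^2/4$, we obtain
$$\mathcal L_{ij}=\sum_t\langle w,\omega^*-\mathbb E\omega^t\rangle\le\sqrt{X\,T\varepsilon_j^2/\zeta}-\frac X4+\sqrt{X\,\bar p\zeta Q}.$$
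The inequality $\sqrt{Xa}\le X/16+4a$ now yields
$$\mathcal L_{ij}\le-\frac X8+\frac{4T\varepsilon_j^2}\zeta+4\bar p\zeta Q . \tag{13}$$

**The quadratic term.** Since $\chi^t$ is independent of $\omega^t$,
$$\mathcal Q_{ij}\le\pi\sum_t\mathbb E\|\omega^t\|^2\le3\bar p\zeta\big(X+\bar p\zeta Q+2\Lambda\zeta2^{jD}\big). \tag{14}$$

We have $J=O(\log T)=o(\Lambda)$, so $6\bar pJ\Lambda^3\zeta\le1/8$ for large $T$. The negative term in (13) therefore absorbs the term in $X$ that (14) contributes to (12). Substituting the value of $\zeta_j$ gives
$$\mathcal L_{ij}+2J\Lambda^3\mathcal Q_{ij}\le5\bar p\Lambda^{-4}Q+\tilde O\big(T^{2/3}\,2^{j(D-4\alpha)/3}\big).$$

**Summation.** For large $T$ we have $5\bar pKJ\Lambda^{-4}\le1/2$. Since $Q$ is finite, its terms in (12) cancel, leaving
$$\mathbb E[R(T)]\le\tilde O\Big(M+T2^{-J\alpha}+\max_{j_0\le j\le J}T^{2/3}2^{j(D-4\alpha)/3}\Big).$$

If $D\le4\alpha$, the maximum is attained at $j_0$ and is $O(M)$. In this case $\max\{D-\alpha,\alpha\}\le(2\alpha+D)/2$, so $T2^{-J\alpha}=O(M)$ as well.

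If $D>4\alpha$, the maximum is attained at $J$, where $2^J\asymp T^{1/(D-\alpha)}$. The last two terms are then both of order $T^{1-\alpha/(D-\alpha)}$, which dominates $M$. ∎
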